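# Distributed Gradient Descent: Degenerate Critical Points and the Stable-Manifold Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper concerns the initial conditions from which continuous-time distributed gradient descent (DGD) approaches a given set of critical points. Known stable-manifold theorems for DGD require a nonsingular Hessian. The paper proves one that allows arbitrarily degenerate, and even non-isolated, critical points. Suppose the local objectives are analytic, their Hessians have no common null vector, and the weights satisfy $\int\alpha_t^2/\beta_t\,dt=\infty$. Then, for almost every division of the linear terms among the agents, the stable set of a compact critical component is a finite union of manifolds, each leading to a single limit point. At an isolated critical point, the number and dimensions of these manifolds are determined exactly. This gives a necessary and sufficient condition for almost sure avoidance, and shows that DGD avoids some saddles that trap centralized gradient flow. The condition on the weights is sharp.

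## I. Introduction

Consider $N\ge2$ networked agents, where agent $n$ holds a possibly nonconvex function $f_n:\mathbb R^d\to\mathbb R$. Their common goal is to minimize

$$f(z):=\sum_{n=1}^N f_n(z). \tag{1}$$

We study the distributed gradient descent process

$$\dot x_n=\beta_t\sum_{\ell\in\Omega_n}(x_\ell-x_n)-\alpha_t\big(\nabla f_n(x_n)+b_n\big),\qquad \sum_{n=1}^N b_n=0, \tag{2}$$

where $\Omega_n$ is the set of neighbors of agent $n$. This is ordinary DGD for the local objectives $f_n+\langle b_n,\cdot\rangle$, whose sum is exactly $f$. The constant vector $b=(b_n)$ only records how the linear terms are divided among the agents. A random $b$ can be produced by one exchange between neighbors, as is done for privacy in [12].

Swenson, Murray, Poor and Kar [1] formulated a stable-manifold theorem for DGD: a nondegenerate saddle of index $p$ is reached precisely from a manifold of dimension $Nd-p$. Their later paper [2] is the closest work to ours. It shows that the manifold is $C^1$, and it closes a gap in [1] by assuming that the eigenvectors of each $\nabla^2f_n$ are continuous. The saddle must still be nondegenerate, as in the stochastic counterpart [3]. Second-order guarantees for constant step sizes appear in [4].

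In centralized optimization, a *strict* saddle, meaning one whose Hessian has a negative eigenvalue, is avoided even if it is degenerate or non-isolated [5], [6]. Muşat and Boumal [7] extend this to nonautonomous iterations whose maps all fix the saddle, a property that (2) generally lacks. Achour, Hryniewicz and Westdickenberg [8] give a sufficient condition for gradient flow to avoid a non-strict saddle, in terms of the leading Taylor polynomial. These results enclose the stable set in a null set but do not determine it. Similarly, Łojasiewicz arguments give convergence of discrete-time DGD to a single point [9], but do not say which points are reached or from where.

We determine the structure of the stable set of (2) with no assumption on the Hessian of $f$. Disagreement among the agents perturbs $f$ by a term of order $\alpha_t/\beta_t$. For almost every $b$, this perturbation splits a degenerate critical set into finitely many nondegenerate branches. We show that every solution approaching the set eventually follows one branch, and that each branch has a stable manifold.

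Several ingredients have precedents. The first-order bias caused by heterogeneity is known for constant-step DGD [13]. Generic linear perturbations are a standard source of nondegeneracy [14]. Tracking of a slowly moving optimum was studied for convex problems in [10], and tracking of nonconvex branches in a singular limit in [11]. The penalty formulation and the four-step Lyapunov–Perron scheme of Section IV follow [1]. The new difficulty is that the branches may collide, and their curvatures vanish at different rates, as $t\to\infty$.

### A. Main Results

*1) Assumptions:* The first three assumptions are taken from [1] and hold throughout.

**Assumption 1.** The communication graph is connected and undirected.

**Assumption 2.** Each $f_n$ is $C^2$ and has a Lipschitz gradient.

**Assumption 3.** The weights are $\alpha_t=(t+1)^{-\tau_\alpha}$ and $\beta_t=(t+1)^{-\tau_\beta}$, where $0\le\tau_\beta<\tau_\alpha\le1$.

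Let $K$ be a compact connected component of the critical set of $f$. The next assumption replaces nondegeneracy.

**Assumption 4.** Each $f_n$ is real analytic near $K$, and $\bigcap_n\ker\nabla^2f_n(z)=\{0\}$ for all $z\in K$.

The kernel condition holds at every nondegenerate critical point, and it places no restriction on $f$. Indeed, moving a large multiple of $\|z\|^2$ from $f_2$ to $f_1$ enforces it everywhere.

**Assumption 5.** $2\tau_\alpha-\tau_\beta\le1$, or equivalently $\int_0^\infty\alpha_t^2/\beta_t\,dt=\infty$.

This includes the familiar choice $\beta_t=1$, $\alpha_t=(t+1)^{-1/2}$.

*2) Main Results:* The *stable set* $W_{t_0}(K)\subset\mathbb R^{Nd}$ consists of the states at time $t_0$ from which $\operatorname{dist}(x_n(t),K)\to0$ for all $n$. By a *manifold* we mean a nonempty, connected, injectively immersed $C^1$ submanifold of $\mathbb R^{Nd}$. It is open if its dimension is $Nd$, and has measure zero otherwise. The *index* of a symmetric matrix is its number of negative eigenvalues. "Almost every $b$" refers to Lebesgue measure on $\{\sum_nb_n=0\}$.

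**Theorem 1.** *Suppose Assumptions 1–5 hold. For almost every $b$ there are an integer $J\ge0$, points $z_1,\dots,z_J\in K$ (not necessarily distinct), and integers $p_1,\dots,p_J$ with the following properties. For every $t_0\ge0$,*

$$W_{t_0}(K)=S_1\sqcup\dots\sqcup S_J,$$

*where $S_j$ is a manifold of dimension $Nd-p_j$. From $S_j$, every agent converges to $z_j$. Moreover, $\operatorname{index}\nabla^2f(z_j)\le p_j\le d$.*

Thus only finitely many points of $K$ can be reached, even if $K$ is a continuum. When $K=\{x^*\}$, the manifolds can be counted. Let $L^+$ be the pseudoinverse of the graph Laplacian, and set

$$v:=\sum_{n,\ell}L^+_{n\ell}\,\nabla^2f_n(x^*)\big(\nabla f_\ell(x^*)+b_\ell\big). \tag{3}$$

**Theorem 2.** *Suppose Assumptions 1–5 hold with $K=\{x^*\}$. For almost every $b$ there is a ball about $x^*$ in which, for all small $\varepsilon>0$, the function $f-\varepsilon\langle v,\cdot\rangle$ has exactly $J$ critical points. They are nondegenerate and have indices $p_1,\dots,p_J$. In particular, $W_{t_0}(x^*)$ has measure zero if and only if none of them is a local minimum.*

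The next result shows that Assumption 5 cannot be weakened.

**Theorem 3.** *Fix any graph and weights satisfying Assumptions 1 and 3 with $2\tau_\alpha-\tau_\beta>1$. Each of the following occurs for some objectives satisfying Assumptions 2 and 4.*

*(i) For every $b$, infinitely many points of $K$ are limits of solutions.*

*(ii) $K=\{x^*\}$ and, for an open half-space of $b$, the set $W_{t_0}(x^*)$ has interior points although $f-\varepsilon\langle v,\cdot\rangle$ has no critical point near $x^*$.*

At nondegenerate points the extra hypotheses are unnecessary. In the smooth setting of [1], we obtain a global $C^1$ manifold without the eigenvector assumption of [2].

**Theorem 4.** *Suppose Assumptions 1–3 hold and $x^*$ is a nondegenerate critical point of index $p$. For every $b$ and every $t_0\ge0$, $W_{t_0}(x^*)$ is a manifold of dimension $Nd-p$.*

Theorems 1 and 2 have the following global consequence.

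**Corollary 5.** *Suppose Assumptions 1–3 and 5 hold, each $f_n$ is coercive, and the conditions of Assumption 4 hold at every critical point of $f$. For almost every $b$, every solution converges to consensus at a single critical point, and each bounded set contains finitely many possible limits. For almost every initial condition, the limit is neither a strict saddle nor an isolated critical point near which $\nabla^2f$ is nowhere positive definite.*

Two examples illustrate Theorem 2. In both, Assumptions 1–5 hold and the formula for $f$ is valid near $x^*=0$. Since $\nabla^2f(0)=0$, the affine map $b\mapsto v$ is onto $\mathbb R^d$. To see this, note that for $e\ne0$ the vectors $\nabla^2f_n(0)e$ sum to zero and are not all zero, so the adjoint of its linear part is injective.

*Monkey saddles.* Let $f=\operatorname{Re}(\xi_1+i\xi_2)^k$ with $k\ge3$. A nonzero tilt has $k-1$ critical points, all of index one. So, for almost every $b$, the stable set consists of exactly $k-1$ disjoint hypersurfaces.

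*A saddle that traps gradient flow but not DGD.* Let $f=\xi_1^6+7\xi_1^4\xi_2^2-\xi_2^4$, whose only critical point is the origin. Under centralized gradient flow, the ratio $r=\xi_2/\xi_1^2$ obeys

$$\dot r=\xi_1^4\,r\,(-2+4r^2+56\xi_1^2r^2).$$

Hence the open set $\{0<\xi_1<1/4,\ |r|<1/2\}$ is forward invariant and is attracted to the saddle. On the other hand, a local minimum of a tilt of $f$ satisfies $12\xi_2^2\le14\xi_1^4$, which gives $|\partial_2f|\le3|\xi_1||\partial_1f|$. If the second coordinate of $v$ is nonzero, this is incompatible with $\nabla f=\varepsilon v$ for small $\varepsilon$. So DGD avoids this saddle for almost every $b$ and almost every initial condition.

We remark on two limitations. First, some non-minima do attract open sets, as Theorem 2 shows for $f=z^3$ and $v>0$. Second, the null set of exceptional $b$ cannot be removed, and it may contain $b=0$ (see Section IV-C).

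Section II collects notation and background. Section III shows that solutions follow branches of critical points. Section IV proves the main results, and Section V concludes. The branches are constructed in the Appendix.

## II. Notation

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm. Constants $c,C>0$ may change from line to line. Let $L$ be the graph Laplacian and $\lambda_2>0$ its second smallest eigenvalue. Put

$$M=Nd,\qquad Q=L\otimes I_d,\qquad h(x)=\sum_nf_n(x_n),\qquad \iota z=(z,\dots,z).$$

The consensus subspace is $\mathcal C=\ker Q=\iota\mathbb R^d$. The orthogonal projections onto $\mathcal C$ and $\mathcal C^\perp$ are $P$ and $P^\perp$, and $b\in\mathcal C^\perp$.

The kernel condition in Assumption 4 says that, on $\iota K$, the matrix $\nabla^2h$ is injective on $\mathcal C$. Equivalently, $P\nabla^2h$ has rank $d$ there. By Assumption 2, the flow of (2) between any two times is a $C^1$ diffeomorphism of $\mathbb R^M$.

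### A. Analytic and Subanalytic Geometry

We use four classical results.

**(F1)** *Łojasiewicz* [15]. The critical set of an analytic function $f$ is locally connected. Near a critical point $z_0$, one has $|f-f(z_0)|\le C\|\nabla f\|^{1+\gamma}$ for some $\gamma\in(0,1]$. Consequently, $f$ has a constant value $f(K)$ on $K$, and $K$ has a neighborhood that contains no other critical point and on which this inequality holds.

**(F2)** *Cell decomposition* [16]. Finitely many bounded subanalytic sets admit a compatible cylindrical decomposition into finitely many analytic subanalytic cells. Maps with bounded subanalytic graph do not increase dimension.

**(F3)** *Puiseux theorem with parameters* (Pawłucki [17]). Let $V\subset\mathbb R^k$ be an open ball, and let $\xi:V\times(0,\varepsilon_0)\to\mathbb R^M$ be bounded, analytic and subanalytic. Then there is an integer $m\ge1$ such that $\xi(b,\eta^m)$ extends analytically to a neighborhood of $(b_0,0)$, for all $b_0\in V$ outside a subanalytic set of dimension less than $k$.

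**(F4)** *Rellich* [18, Sec. II.6]. A real symmetric matrix depending analytically on one real parameter $\eta$ can be written near $\eta=0$ as $O(\eta)^T\Lambda(\eta)O(\eta)$, with $O$ orthogonal, $\Lambda$ diagonal, and both analytic.

## III. Convergence to Critical Points

### A. Penalized Problem Setup

Let $\varepsilon_t=\alpha_t/\beta_t$ and

$$H(x,\varepsilon)=h(x)+\langle b,x\rangle+\frac1{2\varepsilon}\langle x,Qx\rangle .$$

Then (2) reads $\dot x=-\alpha_t\nabla H(x,\varepsilon_t)$. Given $(x,\varepsilon)$, define $z\in\mathbb R^d$, $y\in\mathcal C^\perp$, $q\in\mathbb R^M$ and $\Phi$ by

$$x=\iota z+\varepsilon y,\qquad \varepsilon q=\nabla H=\nabla h(x)+b+Qy,\qquad \Phi=\tfrac12\langle y,Qy\rangle=-\partial_\varepsilon H. \tag{4}$$

The first lemma is a version of [1, Theorem 1]. We include a proof that covers all $b$.

**Lemma 6.** *Suppose Assumptions 1–3 hold.*

*(i) For large $t$, while $x$ stays in a given bounded set, $\frac d{dt}\|y\|\le\beta_t(C-\lambda_2\|y\|/2)$. In particular, bounded solutions reach consensus.*

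*(ii) If each $f_n$ is coercive, then every solution is bounded and $\nabla f(z(t))\to0$.*

*Proof.* We have $\dot y=-\beta_t(Qy+P^\perp\nabla h+b)-(\dot\varepsilon/\varepsilon)y$, and $|\dot\varepsilon|/\varepsilon\le(t+1)^{-1}=o(\beta_t)$. This gives (i).

For (ii), normalize so that $h\ge0$. Then $H\ge h-C$, and $\|\nabla h\|^2\le Ch$ by Assumption 2. By (4), $\Phi\le C(1+h+\|\nabla H\|^2)$. Since $|\dot\varepsilon|=o(\alpha_t)$, for large $t$ we get

$$\dot H=-\alpha_t\|\nabla H\|^2+|\dot\varepsilon|\Phi\le-\tfrac12\alpha_t\|\nabla H\|^2+C|\dot\varepsilon|(H+C).$$

By Gronwall's inequality $H$ is bounded. Hence $x$ is bounded and $\int\alpha_t\|\nabla H\|^2dt<\infty$.

By (i), $\iota^T\nabla H=\nabla f(z)+o(1)$. Also, $z$ is Lipschitz in the clock $\int\alpha_t\,dt$, which tends to infinity. If $\nabla f(z)$ did not tend to zero, then $\|\nabla H\|$ would be bounded below on infinitely many disjoint intervals of fixed length in this clock, a contradiction. ∎

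For the rest of this section, Assumptions 4 and 5 are in force. Fix a finite union $D$ of closed balls whose interior contains $\iota K$. Take it so small that $h$ is analytic near $D$, $P\nabla^2h$ has rank $d$ on $D$, and the mean $z$ of each $x\in D$ lies in the neighborhood from (F1).

We change time by $ds=\alpha_t\varepsilon_t\,dt$ and write a prime for $d/ds$. Then

$$x'=-q,\qquad \varepsilon'=-\nu\varepsilon,\qquad \nu=(\tau_\alpha-\tau_\beta)(t+1)^{2\tau_\alpha-\tau_\beta-1}. \tag{5}$$

By Assumption 5, $s\to\infty$, and $\nu\in(0,1]$ is nonincreasing. Define the rescaled energy $E=(H-f(K))/\varepsilon$.

**Lemma 7.** *For $x\in D$ and $0<\varepsilon\le1$, locally uniformly in $b$,*

$$\Phi\le C(1+\varepsilon^2\|q\|^2),\qquad |E+\Phi|\le C\varepsilon^\gamma(1+\|q\|^2). \tag{6}$$

*A solution starting in $W_{t_0}(K)$ satisfies $\int^\infty\|q\|^2ds<\infty$ and, for large $s$,*

$$E'\le-\|q\|^2+C\nu\varepsilon^\gamma(1+\|q\|^2). \tag{7}$$

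*Proof.* By (4), $\|y\|\le C(1+\varepsilon\|q\|)$, which bounds $\Phi$. Expanding $f(z)=h(x-\varepsilon y)$ about $x$ and using (4) gives

$$E+\Phi=\frac{f(z)-f(K)}\varepsilon+\varepsilon\langle q,y\rangle+O(\varepsilon\|y\|^2).$$

Moreover, $\nabla f(z)=\varepsilon\iota^Tq+O(\varepsilon\|y\|)$. So (6) follows from (F1).

By Lemma 6(i), a solution starting in $W_{t_0}(K)$ approaches $\iota K$ and eventually stays in $D$. Along it,

$$H'=-\varepsilon\|q\|^2+\nu\varepsilon\Phi,\qquad E'=-\|q\|^2+\nu(E+\Phi).$$

The second identity gives (7). The first gives $H'\le-C\varepsilon'$ for large $s$, so $H+C\varepsilon$ is eventually nonincreasing. Since $H\ge h(x)+\langle b,x\rangle\to f(K)$, it follows that $E\ge-C$. Finally, $\int\nu\varepsilon^\gamma ds<\infty$ by (5), so integrating (7) shows that $\|q\|^2$ is integrable. ∎

### B. Branches of Critical Points

The next lemma uses the rescaled gradient $q$ as a coordinate near each critical point of $H$. The functions $\Psi_j$ are local Legendre transforms of $E$. The proof is in the Appendix.

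**Lemma 8.** *For almost every $b$ there are integers $J\ge0$ and $m\ge1$, a number $\delta\in(0,1)$, and functions $\Psi_1,\dots,\Psi_J$ of $(q,\eta)$, analytic near $\{\|q\|\le\delta,\ |\eta|\le\delta\}$, with the following properties. Write*

$$\varepsilon=\eta^m,\qquad X_j=\nabla_q\Psi_j,\qquad B_j=\nabla_q^2\Psi_j,\qquad E_j=\langle q,X_j\rangle-\Psi_j .$$

*(a) For $\|q\|\le\delta$ and $0<\eta\le\delta$, the points $X_j(q,\eta)$ are distinct and are exactly the solutions $x\in D$ of $\nabla H(x,\varepsilon)=\varepsilon q$. At $x=X_j$ we have $E=E_j$ and $\varepsilon(\nabla^2H)^{-1}=B_j$. Also, $X_j(q,0)\in\iota K$.*

*(b) $B_j(q,\eta)=U_j^TB_j(0,\eta)U_j$, where $U_j(q,\eta)$ is analytic and invertible, and $U_j(0,\eta)=I$.*

*(c) If $i\ne j$ and $X_i(0,0)=X_j(0,0)$, then $\Psi_i-\Psi_j=\eta^{k_{ij}}\omega_{ij}$ for an integer $k_{ij}\ge0$ and an analytic function $\omega_{ij}$ with $\omega_{ij}(0,0)\ne0$.*

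Fix such a $b$, and define $z_j$ by $X_j(0,0)=\iota z_j$. For $i\ne j$, write $i\prec j$ if $z_i=z_j$ and $\omega_{ij}(0,0)>0$. The last condition means that $E_i(0,\eta)<E_j(0,\eta)$ for small $\eta>0$. Thus $\prec$ totally orders the branches that share a limit point.

### C. Convergence to a Single Branch

Square integrability of $q$ does not exclude infinitely many fast jumps between colliding branches. To exclude them we use the following inequality. It is essential that its constant is exactly $\kappa$.

**Lemma 9.** *There is $\bar\kappa\in(0,\delta/2]$ such that, whenever $i\preceq j$, $\|q_1\|,\|q_2\|\le\kappa\le\bar\kappa$ and $0<\eta\le\bar\kappa$,*

$$E_i(q_1,\eta)-E_j(q_2,\eta)\le\kappa\,\|X_i(q_1,\eta)-X_j(q_2,\eta)\|. \tag{8}$$

*Proof.* We suppress $\eta$; all constants are uniform in it. First let $i=j$ and drop the subscript. Put $\bar q=(q_1+q_2)/2$, $e=q_1-q_2$, and $\zeta(r)=B(\bar q+re)e$ for $|r|\le1/2$. For any vector $w$, symmetry of the third derivatives of $\Psi$ and Lemma 8(b) give

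$$\Big\langle w,\frac{d\zeta}{dr}\Big\rangle=\partial_w\langle e,Be\rangle=2\big\langle U^{-1}(\partial_wU)e,\ Be\big\rangle ,$$

where $\partial_w$ is the directional derivative in $q$. Hence $\|d\zeta/dr\|\le C\|e\|\|\zeta\|$. By Gronwall's inequality, $\|\zeta(r)-\zeta(0)\|\le C\|e\|\|\zeta(0)\|$.

Let $\Delta=X(q_1)-X(q_2)=\int\zeta\,dr$. For small $\bar\kappa$, the last bound gives $\|\zeta(0)\|\le2\|\Delta\|$. Since $\nabla_qE=Bq$,

$$E(q_1)-E(q_2)=\langle\bar q,\Delta\rangle+\int_{-1/2}^{1/2} r\,\langle e,\zeta(r)-\zeta(0)\rangle\,dr\le\big(\|\bar q\|+C\|e\|^2\big)\|\Delta\|.$$

The parallelogram law gives $\|\bar q\|\le\kappa-\|e\|^2/(8\kappa)$. So (8) holds for $i=j$ once $8C\bar\kappa\le1$.

Now let $i\prec j$. At the point $q_1$, Lemma 8(c) gives

$$E_i-E_j+\kappa\|X_i-X_j\|\le\eta^{k_{ij}}\big(2\kappa\|\nabla_q\omega_{ij}\|-\omega_{ij}\big)\le0$$

for small $\bar\kappa$. Combining this with the first case,

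$$E_i(q_1)-E_j(q_2)\le\kappa\|X_j(q_1)-X_j(q_2)\|-\kappa\|X_i(q_1)-X_j(q_1)\|.$$

The triangle inequality now gives (8). ∎

**Lemma 10.** *Every solution starting in $W_{t_0}(K)$ satisfies $q(s)\to0$. Moreover, there is a unique $j$ such that $x(s)=X_j(q(s),\eta(s))$ for all large $s$.*

*Proof.* At a late time with $\|q\|\le\delta$, we have $x=X_j(q,\eta)$ for exactly one $j$, which we call the *label*. Such times exist by Lemma 7; in particular, $W_{t_0}(K)$ is empty if $J=0$. By continuity, the label is constant on any interval where $\|q\|\le\delta$.

Decrease $\gamma$ so that $\gamma\le1/m$. Decrease $\bar\kappa$ so that, whenever $z_i\ne z_j$, the images of $\{\|q\|\le\bar\kappa,\ 0\le\eta\le\bar\kappa\}$ under $X_i$ and $X_j$ are a positive distance apart.

1. (*Excursions*) For $0<\kappa\le\bar\kappa$, a *$\kappa$-excursion* is a connected component $I=(s_1,s_2)$ of $\{s:\|q(s)\|>\kappa\}$. Its duration $|I|$ is at most $\kappa^{-2}\int_I\|q\|^2$. The distance traveled during it is at most $\kappa^{-1}\int_I\|q\|^2$. By Lemma 7, both tend to zero as $s_1\to\infty$. So the labels $i$ at $s_1$ and $j$ at $s_2$ of a late excursion satisfy $z_i=z_j$. Call the excursion *ascending* if $i\prec j$ and *neutral* if $i=j$.

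2. (*Energy Balance*) Let $I$ be a late ascending or neutral $\kappa$-excursion, and put $\varepsilon_1=\varepsilon(s_1)$. By (5), $\eta(s_1)-\eta(s_2)\le\varepsilon_1^\gamma|I|$. The functions $E_j$ and $X_j$ are Lipschitz in $\eta$, so (8) gives

$$E(s_1)-E(s_2)\le\kappa\|x(s_1)-x(s_2)\|+C\varepsilon_1^\gamma|I|\le\kappa\int_I\|q\|+C\varepsilon_1^\gamma|I| .$$

Combine this with (7), and absorb the error term using $\|q\|^2\le2\|q\|(\|q\|-\kappa)+\kappa^2$. The result is

$$\int_I\|q\|\big(\|q\|-\kappa\big)\,ds\le C\varepsilon_1^\gamma|I|. \tag{9}$$

3. (*Nested Excursions*) Fix $\kappa\le\bar\kappa/2$ and an integer $k>2/\gamma$, and put $\kappa_l=(1+l/k)\kappa$. A *$\kappa$-tower* is a sequence $I_0\supset\dots\supset I_k$ in which each $I_l$ is an ascending or neutral $\kappa_l$-excursion and $\|q\|$ reaches $3\kappa$ on $I_k$. We claim that no $\kappa$-tower occurs at sufficiently late times.

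Let $\varepsilon_0$ be the value of $\varepsilon$ at the start of $I_0$. We may assume $|I_0|\le1$. On $I_{l+1}$ we have $\|q\|(\|q\|-\kappa_l)\ge\kappa^2/k$, so (9) gives $|I_{l+1}|\le Ck\kappa^{-2}\varepsilon_0^\gamma|I_l|$. Therefore

$$|I_k|\le(Ck\kappa^{-2})^k\,\varepsilon_0^{\gamma k}.$$

On the other hand, differentiating $q=(\nabla h+b)/\varepsilon+Qx/\varepsilon^2$ shows that $\|q'\|\le C\varepsilon^{-2}$ while $\|q\|\le1$. By (5), $\varepsilon\ge\varepsilon_0/3$ on $I_0$. Since $\|q\|$ rises from $2\kappa$ to $3\kappa$ on $I_k$, we get $|I_k|\ge c\kappa\varepsilon_0^2$. As $\gamma k>2$, the two bounds conflict for small $\varepsilon_0$. This proves the claim.

4. (*Conclusion*) Put $\kappa_*=\bar\kappa/2$. A late ascending excursion at a level at least $\kappa_*$ contains an ascending excursion at any higher level up to $\bar\kappa$. Indeed, by uniform continuity, only finitely many of the higher excursions inside it exceed $\delta$. The label changes only across these, so one of them must raise it.

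An ascending excursion also exceeds $\delta\ge3\kappa_*$, because its label changes. A late ascending $\kappa_*$-excursion would therefore generate a $\kappa_*$-tower, so there is none. Thus the label, observed at times when $\|q\|\le\kappa_*$, is eventually nonincreasing and hence eventually constant.

Now fix any $\kappa\le\kappa_*/2$. If $\|q(s)\|\ge3\kappa$ at a late time $s$, then the $\kappa_l$-excursions containing $s$ are all neutral and form a $\kappa$-tower. This is impossible. Hence $q\to0$, and the label is eventually defined and constant. ∎

## IV. Nonconvergence to Saddle Points

### A. Proof of Theorem 1

Let $S_j$ be the set of states at time $t_0$ whose solutions satisfy $q\to0$ and, eventually, $x=X_j(q,\eta)$. These solutions converge to $\iota z_j$. By Lemma 10, $W_{t_0}(K)$ is the disjoint union of the $S_j$. It remains to show that each $S_j$ is a manifold. We drop the subscript from $X_j$, $B_j$ and $U_j$.

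1. (*Recenter*) Let $\theta=-\eta'=\nu\eta/m$ and $\sigma=(\eta,\theta)$. Both coordinates of $\sigma$ decrease to zero, so

$$\int_T^\infty|\sigma'|_1\,ds=|\sigma(T)|_1\longrightarrow0\quad\text{as }T\to\infty. \tag{10}$$

By Lemma 8(a), a path $x=X(q,\eta)$ solves (5) if and only if

$$B(q,\eta)\,q'=-\big(q-\theta\,\partial_\eta X(q,\eta)\big). \tag{11}$$

2. (*Diagonalize*) By (F4), $B(0,\eta)=O^T\Lambda O$. For small $\eta>0$, the diagonal entries of $\Lambda$ are bounded, nonzero and of constant sign. Let $p_j$ be the number of negative entries, which is the index of $\nabla^2H$ at $X(0,\eta)$. This Hessian is positive definite on $\mathcal C^\perp$, and $\iota^T(\nabla^2H)\iota\to\nabla^2f(z_j)$. The stated bounds on $p_j$ follow.

With $\Gamma=OU$ we have $B=\Gamma^T\Lambda\Gamma$. Introduce the coordinate

$$w=\Gamma^{-T}\big(q-\theta\,\partial_\eta X\big).$$

At $(q,\sigma)=(0,0)$ we have $w=0$ and $\partial_qw=O(0)$. So there is an analytic local inverse $q=\hat q(w,\sigma)$, and $\Gamma\,\partial_w\hat q=I$ at the origin. Equation (11) becomes $\Gamma q'=-\Lambda^{-1}w$, that is,

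$$w'+\Lambda^{-1}w=\mathcal F(w):=F_1(w,\sigma)w'+F_2(w,\sigma)\sigma'. \tag{12}$$

Here $F_1=I-\Gamma\partial_w\hat q$ and $F_2=-\Gamma\partial_\sigma\hat q$ are analytic, and $F_1(0,0)=0$. Also, $q\to0$ if and only if $w\to0$. Split $w=(w^+,w^-)$ according to the signs of the entries of $\Lambda$.

3. (*Compute Stable Solutions*) The entries of $\Lambda^{-1}$ may diverge at different rates. We therefore measure paths by their total variation, for which the linear estimate does not depend on these rates.

Consider a scalar equation $\phi'+\mu\phi=g$ on $[s_1,s_2]$. Differentiating $|\phi|$ shows that $\int|\mu\phi|\le|\phi(s_1)|+\int|g|$ if $\mu>0$, and $\int|\mu\phi|\le|\phi(s_2)|+\int|g|$ if $\mu<0$. Hence solutions of $w'+\Lambda^{-1}w=g$ satisfy

$$\int_{s_1}^{s_2}|w'|_1\le|w^+(s_1)|_1+|w^-(s_2)|_1+2\int_{s_1}^{s_2}|g|_1 . \tag{13}$$

Let $\mathcal X_T$ be the Banach space of absolutely continuous paths on $[T,\infty)$ that tend to zero and have finite norm $\|w\|_T=\int_T^\infty|w'|_1$. This norm dominates $\sup|w|_1$.

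Given $a\in\mathbb R^{M-p_j}$ and $g\in L^1$, the equation $w'+\Lambda^{-1}w=g$ has a unique solution $\mathcal L(a,g)$ with $w^+(T)=a$ and $w\to0$. It is obtained by variation of constants, integrating $w^+$ from $T$ and $w^-$ from $\infty$. The kernels decay exponentially because $\Lambda$ is bounded. By (13),

$$\|\mathcal L(a,g)\|_T\le|a|_1+2\|g\|_{L^1}.$$

On a small ball $\|w\|_T\le r$, the map $\mathcal F:\mathcal X_T\to L^1$ is $C^1$, with derivative

$$\phi\mapsto F_1\phi'+(\partial_wF_1\,\phi)\,w'+(\partial_wF_2\,\phi)\,\sigma'.$$

By (10), this derivative has norm at most $C(r+|\sigma(T)|_1)$, and $\|\mathcal F(0)\|_{L^1}\le C|\sigma(T)|_1$.

Fix $r$ small. For all large $T$ and $|a|_1<r/4$, the map $w\mapsto\mathcal L(a,\mathcal F(w))$ sends the ball into its interior and contracts by a factor $1/2$. Its unique fixed point $w_a$ is $C^1$ in $a$ by the implicit function theorem, and

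$$\|w_a\|_T\le2|a|_1+C|\sigma(T)|_1. \tag{14}$$

Conversely, let $w$ be any solution of (12) that tends to zero. At late times, $|\mathcal F(w)|_1\le\frac14|w'|_1+C|\sigma'|_1$. Applying (13) and letting $s_2\to\infty$ gives

$$\|w\|_T\le2|w(T)|_1+C|\sigma(T)|_1\longrightarrow0.$$

So, for all large $T$, we have $w=w_a$ with $a=w^+(T)$.

4. (*Construct Stable Manifold*) For large $T$, let $S^T$ be the set of states at time $t_0$ whose solutions are given, for $s\ge T$, by a path $w$ with $\|w\|_T<r/4$. The corresponding values $w(T)$ form a relatively open subset of the $C^1$ graph

$$\{(a,w_a^-(T)):|a|_1<r/4\}.$$

The maps $w\mapsto q\mapsto x$ at time $T$, and the flow back to $t_0$, are $C^1$ diffeomorphisms onto their images. So $S^T$ is an embedded $C^1$ submanifold of dimension $M-p_j$.

The sets $S^T$ increase with $T$, and their union is $S_j$ by Step 3. They have the same dimension, so each is open in the later ones. Thus $S_j$ is an injectively immersed $C^1$ submanifold. It is nonempty by (14) with $a=0$.

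Finally, the parameters $a$ of any two points of $S_j$ tend to zero as $T\to\infty$. By (14), for large $T$ the segment between these parameters gives a path in $S^T$ joining the two points. Hence $S_j$ is connected. ∎

### B. Proofs of Theorem 2 and Corollary 5

*Proof (Theorem 2).* We first eliminate the disagreement variable. By the implicit function theorem, the equation

$$Qy+P^\perp\nabla h(\iota z+\varepsilon y)+b=0$$

has a locally unique analytic solution $y(z,\varepsilon)\in\mathcal C^\perp$ with $y(x^*,0)=-Q^+(\nabla h(\iota x^*)+b)$. Put $\chi=\iota z+\varepsilon y(z,\varepsilon)$ and $G_\varepsilon(z)=H(\chi,\varepsilon)$. Then $\nabla H(\chi,\varepsilon)=\iota\nabla G_\varepsilon(z)/N$ and

$$\nabla G_\varepsilon(z)=\iota^T\nabla h(\chi)=\nabla f(z)-\varepsilon\tilde v(z,\varepsilon), \tag{15}$$

where $\tilde v$ is analytic and $\tilde v(x^*,0)=v$. The matrix $\nabla^2G_\varepsilon$ is the Schur complement of the positive definite $\mathcal C^\perp$ block of $\nabla^2H$. So these two Hessians have the same index.

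For small $e\in\mathbb R^d$, let $Z_j(e,\eta)$ be the mean of the agents' states in $X_j(\iota e/N,\eta)$. By (4) and the uniqueness of $y$, the latter point equals $\chi$ at $z=Z_j$. Lemma 8(a) then shows that the $Z_j(e,\eta)$ are distinct and are exactly the solutions near $x^*$ of $\nabla G_\varepsilon(z)=\varepsilon e$. Since $K=\{x^*\}$, we have $Z_j(e,0)\equiv x^*$, and therefore $\partial_eZ_j=O(\eta)$.

Solutions of $\nabla f(z)=\varepsilon v$ in a small fixed ball about $x^*$ tend to $x^*$ as $\varepsilon\to0$. By (15), they are exactly the points $Z_j(e,\eta)$ for which $e$ is small and

$$e=v-\tilde v\big(Z_j(e,\eta),\varepsilon\big).$$

The right side and its derivative in $e$ are $O(\eta)$. So this equation has exactly one small solution for each $j$, and we obtain exactly $J$ critical points.

At the $j$th of these, $\nabla^2G_\varepsilon$ has index $p_j$ by Lemma 8(b). The identity $\nabla^2G_\varepsilon\,\partial_eZ_j=\varepsilon I$ shows that its eigenvalues have modulus at least $c\varepsilon/\eta$. By (15), $\nabla^2f=\nabla^2G_\varepsilon+O(\varepsilon)$. Hence $\nabla^2f$ is nonsingular there and also has index $p_j$. The last assertion follows from Theorem 1. ∎

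*Proof (Corollary 5).* By (F1) and coercivity, the components of the critical set are compact, and each bounded set meets finitely many of them. By Lemma 6, every solution approaches one component, since its limit set is connected. Apply Theorems 1 and 2 to these countably many components. For almost every $b$, the union of all $S_j$ with $p_j\ge1$ is null. If $p_j=0$, then $\nabla^2f(z_j)$ has no negative eigenvalue. If $z_j$ is also isolated, it is a limit of points where $\nabla^2f$ is positive definite. ∎

### C. Proof of Theorem 3

Use the clock $u=1+\int_0^t\alpha_r\,dr$. Since $2\tau_\alpha-\tau_\beta>1$, we have $\varepsilon\le Cu^{-\rho}$ for some $\rho>1$. One may take $\rho=(\tau_\alpha-\tau_\beta)/(1-\tau_\alpha)$ if $\tau_\alpha<1$, and $\rho=2$ otherwise.

Given a polynomial $f$, set $f_1=\|z\|^2/2$, $f_2=f-f_1$, and $f_n=0$ for $n\ge3$ on the ball $\|z\|\le3$. Extend each function smoothly so that it equals $\|z\|^2$ outside a larger ball. Assumptions 2 and 4 then hold for the sets $K$ below.

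Fix any $b$. By Lemma 6(i), there is $C_0$ such that, at late times, the bound $\|y\|<C_0$ persists as long as $\|z\|\le2$. During this time,

$$N\,\frac{dz}{du}=-\nabla f(z)+O(\varepsilon). \tag{16}$$

It suffices to construct solutions starting at a late time $u_0$, since they can be continued back to $t_0$.

(i) Let $f=(\|z\|^2-1)^2$ on $\mathbb R^2$, and let $K$ be the unit circle. Start at $\iota z_0$ with $z_0\in K$. By (16), the radius of $z$ stays near $1$ and tends to $1$, while its angle has total variation $O(u_0^{1-\rho})$. So the limits of solutions are dense in $K$.

(ii) Let $\mu=(\rho-1)/2$, and choose an odd $k\ge3$ with $\mu(k-1)>\mu+1$. Let $f=z^k/k$ on $\mathbb R$ and $K=\{0\}$. On the curve $z=u^{-\mu}$, equation (16) gives $dz/du=o(u^{-\mu-1})$. Hence the open region

$$\{u^{-\mu}<z<1,\ \|y\|<C_0\}$$

is forward invariant at late times. In it, $z\to0$ by (16). So $W_{t_0}(0)$ has interior points for every $b$. However, $v=(L^+b)_1-(L^+b)_2$ is negative on an open half-space, and there the equation $z^{k-1}=\varepsilon v$ has no solution. ∎

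Example (i) also shows that exceptional values of $b$ occur under Assumption 5. If $b=0$, all agents remain on the line through $z_0$ and converge to $z_0$, whatever the exponents. Every point of the circle is then a limit.

### D. Proof of Theorem 4

Take $x^*=0$, use the clock $u$, and write $x^c=Px$ and $x^\perp=P^\perp x$. The symmetric operator $A=P\nabla^2h(0)|_{\mathcal C}$ has the eigenvalues of $\nabla^2f(0)/N$. The dynamics are

$$\frac{dx^c}{du}+Ax^c=Ax^c-P\nabla h(x),\qquad \frac{dx^\perp}{du}+\frac1\varepsilon Qx^\perp=-P^\perp\nabla h(x)-b .$$

Consider continuous paths on $[T,\infty)$ that tend to zero, with the norm $\sup_u\max(\|x^c\|,R\|x^\perp\|)$, where $R\ge1$. Prescribe $a=(a^+,a^\perp)$, where $a^\perp=x^\perp(T)$ and $a^+$ is the component of $x^c(T)$ in the positive eigenspace of $A$. These data have dimension $M-p$. Put $|a|=\max(\|a^+\|,R\|a^\perp\|)$.

Insert a path on the right sides and solve by variation of constants, integrating the negative eigenspace of $A$ from $\infty$. The new path tends to zero because $P\nabla h(0)=0$ and $\varepsilon\to0$. This defines a $C^1$ map of the path space, under which the image of the zero path has norm at most $|a|+CR\varepsilon(T)$. On the ball of radius $r$, its Lipschitz constant is at most

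$$C\Big(\sup_{\|x\|\le2r}\|\nabla^2h(x)-\nabla^2h(0)\|+R^{-1}+R\,\varepsilon(T)\Big).$$

Choose $R$ large and $r$ small. For all large $T$ and $|a|<r/4$, the map sends the ball into its interior and contracts by a factor $1/2$. Its fixed point is $C^1$ in $a$ and has norm at most $2|a|+CR\varepsilon(T)$. The norm of any solution converging to $0$ tends to zero as $T\to\infty$, so that solution is eventually such a fixed point. These are the only facts used in Step 4 of Section IV-A, which therefore completes the proof. ∎

## V. Conclusion

The stable-manifold theorem for DGD extends to arbitrarily degenerate compact critical components of analytic objectives, provided the local Hessians have no common null vector. For almost every division of the linear terms, the stable set is a finite union of manifolds. At an isolated critical point, their number and dimensions are read off from one explicit tilt of $f$. These conclusions hold in general exactly when $2\tau_\alpha-\tau_\beta\le1$. We have not treated discrete-time iterations or time-varying graphs.

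## Appendix

This appendix proves Lemma 8. We write $H_b$ to show the dependence on $b$. By a countable covering, it suffices to show that almost every $b_0$ has a neighborhood in which the lemma holds for almost every $b$. Neighborhoods are shrunk as needed.

1. (*Critical Points*) Restrict $b$ to a large ball, and consider the bounded semianalytic set

$$\Sigma=\{(b,\varepsilon,x):0<\varepsilon<1,\ x\in D,\ \varepsilon(\nabla h(x)+b)+Qx=0\}.$$

On $\Sigma$ we have $P\nabla h(x)=0$, which confines $x$ to an analytic submanifold of dimension $M-d$. Also, $b$ is determined by $(x,\varepsilon)$. Hence $\dim\Sigma\le M-d+1$, which is the dimension of the space of pairs $(b,\varepsilon)$.

Apply (F2) with the coordinates ordered as $(b,\varepsilon,x)$, compatibly with $\Sigma$ and the condition $0<\varepsilon<1$. Almost every $b_0$ lies in an open cell. Above this cell lies an open cell of the form $\{0<\varepsilon<\phi(b)\}$, with $\phi$ continuous and positive. By the dimension bound, the part of $\Sigma$ above the latter consists of finitely many disjoint analytic graphs.

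By (F3), for almost every $b_0$ these graphs are given by maps $\xi_1(b,\eta),\dots,\xi_J(b,\eta)$ that are analytic near $(b_0,0)$, where $\varepsilon=\eta^m$ for a common $m$. For $\eta>0$ they list the critical points of $H_b$ in $D$ without repetition. At $\eta=0$ we have $Q\xi_j=0$ and $P\nabla h(\xi_j)=0$, so $\xi_j(b,0)\in\iota K$.

2. (*Inverting the Gradient*) For each $\bar x\in\iota K$, choose a right inverse $R(\bar x):\mathcal C\to\mathbb R^M$ of $P\nabla^2h(\bar x)$. Put $R_j=R(\xi_j(b_0,0))$. We look for solutions of $\nabla H_b(x,\varepsilon)=\varepsilon q$ of the form

$$x=\xi_j(\hat b,\eta)+\varepsilon R_j\zeta,\qquad \hat b\in\mathcal C^\perp,\ \zeta\in\mathcal C. \tag{17}$$

Let $g=\int_0^1\nabla^2h\big(\xi_j(\hat b,\eta)+r\varepsilon R_j\zeta\big)R_j\zeta\,dr$. For $\eta>0$, the equation is equivalent to

$$Pg=Pq,\qquad \hat b=b+QR_j\zeta+\varepsilon P^\perp(g-q). \tag{18}$$

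This system is analytic across $\eta=0$. At $(b,q,\eta)=(b_0,0,0)$ it has the solution $(\zeta,\hat b)=(0,b_0)$, where its Jacobian in $(\zeta,\hat b)$ is block triangular with identity diagonal blocks. So (18) has a locally unique analytic solution, which equals $(0,b)$ when $q=0$. Define $X_j(b,q,\eta)$ by (17). Then $X_j(b,0,\eta)=\xi_j(b,\eta)$ and $X_j(b,q,0)\in\iota K$.

Differentiating $\nabla H_b(X_j,\varepsilon)=\varepsilon q$ gives $\nabla^2H\,\partial_qX_j=\varepsilon I$. Thus $\nabla^2H$ is nonsingular at $X_j$ for $\eta>0$. For fixed $(b,\eta)$ and $i\ne j$, the set of $q$ with $X_i=X_j$ is therefore both open and closed in a ball. It omits $q=0$, so it is empty.

We next show that there are no other solutions in $D$. Otherwise there are other solutions $x_k\to\bar x$ for parameters $(b^k,q^k,\eta_k)\to(b_0,0,0)$ with $\eta_k>0$. As in Step 1, $\bar x\in\iota K$. Put $R=R(\bar x)$. The map

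$$\zeta\mapsto\varepsilon_k^{-1}P\nabla h(x_k-\varepsilon_kR\zeta)$$

equals $Pq^k$ at $\zeta=0$, and its derivative tends to $-I$ uniformly on the unit ball of $\mathcal C$. So it has a zero $\zeta_k\to0$.

The point $x_k-\varepsilon_kR\zeta_k$ is then a critical point of $H_{\hat b^k}$ for some $\hat b^k\in\mathcal C^\perp$, and $\hat b^k=b^k+QR\zeta_k+O(\varepsilon_k)\to b_0$. Along a subsequence, this point equals $\xi_j(\hat b^k,\eta_k)$ for a fixed $j$. Hence $\bar x=\xi_j(b_0,0)$ and $R=R_j$. Uniqueness in (18) now gives $x_k=X_j(b^k,q^k,\eta_k)$, a contradiction.

3. (*Part (a)*) For $\eta>0$, set $\Psi_j=\langle q,X_j\rangle-E(X_j,\varepsilon)$. The function $\varepsilon^2\Psi_j$ is analytic across $\eta=0$, and $\Psi_j$ is bounded by (6). So $\Psi_j$ itself extends analytically. Since $X_j$ is a critical point of $x\mapsto\langle q,x\rangle-E(x,\varepsilon)$,

$$\nabla_q\Psi_j=X_j,\qquad \nabla_b\Psi_j=-P^\perp X_j/\varepsilon. \tag{19}$$

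Together with Step 2, this proves (a).

4. (*Part (b)*) Put $\hat B(b,\eta)=B_j(b,0,\eta)$. This matrix is symmetric, analytic, and invertible for $\eta>0$. We claim that, for almost every $b_*$ near $b_0$,

$$\hat B(b,\eta)=V(b,\eta)^T\operatorname{diag}(\pm\eta^{k_1},\dots,\pm\eta^{k_M})\,V(b,\eta) \tag{20}$$

near $(b_*,0)$, with $V$ analytic and invertible.

To see this, factor out the largest power of $\eta$ that divides all entries. The remaining matrix is nonzero at $(b_*,0)$ for almost every $b_*$. After a constant change of basis, its first diagonal entry is nonzero there. Completing the square and rescaling splits off an entry $\pm1$. The Schur complement is again symmetric, analytic, and invertible for $\eta>0$. Induction on the size of the matrix, with a countable covering at each stage, proves (20).

Now fix $b=b_*$. By (17), the Hessian of $H$ at $X_j$ equals its Hessian at $\xi_j(\hat b,\eta)$ plus $\varepsilon A$, where $A(q,\eta)$ is symmetric, analytic, and zero at $q=0$. Writing $\hat B=\hat B(\hat b,\eta)$, we get

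$$B_j(q,\eta)=(\hat B^{-1}+A)^{-1}=Y^T\hat BY,\qquad Y=(I+A\hat B)^{-1/2}.$$

Here $Y$ is defined by the binomial series, which also shows that $Y^T\hat B=\hat BY$. By (20), part (b) holds with $U_j=V(b,\eta)^{-1}V(\hat b,\eta)\,Y$.

5. (*Part (c)*) Branches with $\xi_i(b_0,0)\ne\xi_j(b_0,0)$ have different limits for all nearby $b$. So suppose that $i\ne j$ and $\xi_i(b_0,0)=\xi_j(b_0,0)=\bar x$. Since $X_i\ne X_j$, we can write

$$\Psi_i-\Psi_j=\eta^k\,\omega(b,q,\eta),$$

with $\omega$ analytic and $\omega(\cdot,\cdot,0)\not\equiv0$.

Let $e=X_i-X_j$. Subtracting the equations for $X_i$ and $X_j$ gives $\bar Ae+Qe/\varepsilon=0$, where $\bar A$ is an average of $\nabla^2h$ over a segment near $\bar x$. By Assumption 4, $\bar A$ is uniformly injective on $\mathcal C$. Hence $\|e\|\le C\|P^\perp e\|/\varepsilon$. By (19), this means that

$$\|\nabla_q\omega\|\le C\|\nabla_b\omega\|, \tag{21}$$

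and by continuity (21) also holds at $\eta=0$.

Suppose that $\omega(b,0,0)$ vanished for all $b$. Let $\omega_l(b,q)$ be the lowest-degree homogeneous term in $q$ of $\omega(b,q,0)$ that is not identically zero. Its degree $l$ is at least one. Evaluating (21) at $(b,rq,0)$ gives

$$r^{l-1}\|\nabla_q\omega_l(b,q)\|=O(r^l)\quad\text{as }r\to0.$$

This forces $\omega_l\equiv0$, a contradiction. So the analytic function $b\mapsto\omega(b,0,0)$ is not identically zero, and it is therefore nonzero almost everywhere. This proves (c). ∎
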